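\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\wsup}{\stackrel{\rm w}{\succeq}}

\title{Sharp limits of $f$-majorization for extreme order statistics in two heterogeneous models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We measure how much is lost when extreme order statistics of independent samples are compared by $f$-majorization. For parallel systems of $n$ exponential components, the usual stochastic order can be established by $f$-majorization only up to a worst-case factor $\log n-\log\log\log n+o(1)$ in the lifetime, whichever continuous functions $f$ are used. This follows from an exact formula, valid for every $n$, for a class of light-tailed scale models that contains the generalized gamma family. For the hazard rate order of series systems with exponentiated scale components and a common scale, the factor lost in the shape parameters is $\frac12\log n+\log\log n+\frac12+o(1)$. These losses arise because majorization changes two components at a time. In the generalized gamma and shape models, comparisons that change three components at a time lose only a factor independent of $n$. For exponential parallel systems, no fixed number of components removes the loss entirely.
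\end{abstract}

\section{Introduction}

The smallest and largest order statistics are the lifetimes of series and parallel systems. Since Pledger and Proschan \cite{pp}, the usual way to compare them across heterogeneous samples has been to majorize one parameter vector by another, and much work has gone into weakening that hypothesis. Khaledi and Kochar \cite{kk} showed that the $p$-larger order suffices for the usual stochastic order of exponential parallel systems. Scale models are treated in \cite{kfk,kt} and generalized exponential components in \cite{bhm}. Recent sufficient conditions that allow dependence can be found in \cite{aho,tor}.

Bashkar, Torabi, Dolati and Belzunce \cite{btdb} placed many such hypotheses in one family, $f$-majorization, in which a function $f$ is applied to the parameters before they are majorized. Their Theorem 3.6 compares parallel systems in the scale model with a general $f$. Their Theorem 3.7 compares the hazard rates of series systems with heterogeneous shape parameters. We ask how close these two theorems can come to the exact stochastic orders when $f$ may be chosen freely.

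The closest earlier results show that nothing is lost in special cases. Zhao and Balakrishnan \cite{zb} proved that, for parallel systems of two exponential components, the $p$-larger order characterizes the usual stochastic order and weak supermajorization characterizes the reversed hazard rate order. Masoumifard \cite{mas} proved the first equivalence in a class of scale models when one sample is homogeneous, or when both have two parameter values, nested and with matching multiplicities. We know of no earlier estimate of the loss for general parameter vectors.

Let $\rho_{n,k}$ be the worst-case factor by which one parameter vector must be multiplied before a true comparison of two $n$-component systems can be split into true comparisons that each change at most $k$ components. Our results are as follows.
\begin{itemize}
\item[(i)] In both models, every argument built from $f$-majorization orders with continuous $f$ loses at least $\rho_{n,2}$, and one choice of $f$ attains this (Lemma \ref{two}).
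\item[(ii)] We find $\rho_{n,2}$ exactly for scale models whose baseline satisfies the monotonicity and tail conditions (A1)--(A3) below (Theorem \ref{scale}). For the exponential baseline it is $\log n-\log\log\log n+o(1)$.
\item[(iii)] In the shape model, $\rho_{n,2}=\frac12\log n+\log\log n+\frac12+o(1)$ (Theorem \ref{shape}).
\item[(iv)] In the shape model, and in each generalized gamma scale model, $\rho_{n,3}$ is bounded in $n$ (Theorem \ref{three}).
\item[(v)] For exponential parallel systems and every fixed $k$, $\rho_{n,k}>1$ when $n$ is large (Theorem \ref{notone}).
\end{itemize}
By (i) and (ii), one exponential parallel system can stochastically outlive another by a factor of almost $\log n$, while no such $f$-majorization argument shows that it lives even as long.

Some of the ideas have precedents. Transfers among more than two coordinates were used for higher-degree stochastic dominance by Fishburn and Willig \cite{fw} and by Shorrocks and Foster \cite{sf}. The binomial example in Theorem \ref{notone} is a transfer of that kind. The gap between two orders is also measured by a dilation in convex-order comparisons such as \cite{dp}.

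Section 2 describes the two models and defines the loss. Section 3 proves the bounds, and Section 4 concludes. Monotonicity is always meant in the weak sense. We write $\mathbb R_{++}=(0,\infty)$, $x_{(1)}\le\dots\le x_{(n)}$ for the ordered coordinates of $\bx$, and $c^{[m]}$ for $m$ copies of $c$. We assume $n,k\ge2$.

\section{Preliminaries and the loss of a comparison method}

We first recall the orders that we use; see \cite{ss} and \cite{moa}.

\begin{definition}
Let $X$ and $Y$ have survival functions $\overline F_X$ and $\overline F_Y$. We write $X\le_{\rm st}Y$ if $\overline F_X\le\overline F_Y$, and $X\le_{\rm hr}Y$ if $\overline F_Y/\overline F_X$ is increasing.
\end{definition}

\begin{definition}
The vector $\bx$ weakly supermajorizes $\by$, written $\bx\wsup\by$, if $\sum_{i\le j}x_{(i)}\le\sum_{i\le j}y_{(i)}$ for all $j$. It majorizes $\by$ if, in addition, the totals agree. It weakly submajorizes $\by$ if $-\bx\wsup-\by$. The three \emph{$f$-majorization orders} of \cite{btdb} are these relations applied to $f(\bx)$ and $f(\by)$, with $f$ acting coordinatewise. The $p$-larger order is $\log\bx\wsup\log\by$.
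\end{definition}

Both of our models have the following form. Let $f_0(x)=\log x$ and $f_1(x)=x$, and fix $\nu\in\{0,1\}$. Let $w$ be continuous, positive and decreasing on $[0,\infty)$, with $w(0)=1$, and suppose that
\begin{equation}\label{rapid}
K(x)=\int_x^\infty w\,df_\nu<\infty,\qquad
\lim_{x\to\infty}\frac{K(cx)}{K(x)}=0\quad\text{for all }c>1.
\end{equation}
For $\bx,\by\in\mathbb R_{++}^n$ write $\bx\dom\by$ if $\sum_iK(tx_i)\ge\sum_iK(ty_i)$ for all $t>0$. Equivalently,
\begin{equation}\label{dom}
\sum_{i=1}^n\int_{x_i}^{y_i}w(tu)\,df_\nu(u)\ge0\quad\text{for all }t>0.
\end{equation}
This relation is transitive and is preserved by a common scaling of $\bx$ and $\by$. It gives $nK(tx_{(1)})\ge K(ty_{(1)})$, so by \eqref{rapid},
\begin{equation}\label{min}
\bx\dom\by\ \Longrightarrow\ x_{(1)}\le y_{(1)}.
\end{equation}

\emph{The scale model.} Let $G$ be a lifetime distribution function with $0<G<1$ and a continuous density $g$ on $\mathbb R_{++}$, and put $\tilde r=g/G$. Assume that
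\begin{itemize}
\item[(A1)] $x\tilde r(x)$ is decreasing;
\item[(A2)] $G(x)/(\theta x)^a\to1$ as $x\to0$, for some $a,\theta>0$;
\item[(A3)] $\overline G(cx)/\overline G(x)\to0$ as $x\to\infty$, for every $c>1$.
\end{itemize}
Consider two samples of independent variables, with $X_i\sim G(\lambda_ix)$ and $X_i^*\sim G(\lambda_i^*x)$. Then $X_{n:n}\ge_{\rm st}X^*_{n:n}$ if and only if $\bl\dom\bl^*$, where
\[
\nu=0,\qquad K=-a^{-1}\log G,\qquad w(x)=x\tilde r(x)/a.
\]
Rescaling $G$, or raising it to a positive power, does not change this relation.

\emph{The shape model.} Let $G$ be any absolutely continuous lifetime distribution. Consider two samples of independent exponentiated scale variables, with $X_i\sim G(\lambda x)^{\alpha_i}$ and $X_i^*\sim G(\lambda x)^{\alpha_i^*}$. With $t=-\log G(\lambda x)$, the survival function of $X_{1:n}$ is $\prod_i(1-e^{-\alpha_it})$. Logarithmic differentiation in $t$ shows that $X_{1:n}\le_{\rm hr}X^*_{1:n}$ if and only if $\ba\dom\ba^*$, where
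\[
\nu=1,\qquad K=2b,\qquad w=-2b',\qquad b(x)=\frac{x}{e^x-1}.
\]
The same relation describes the reversed hazard rate order of exponential parallel systems.

For the three-component result we need one more condition:
\begin{itemize}
\item[(B)] $w$ is differentiable on $\mathbb R_{++}$ and $\gamma\le-w'/w\le1$, for some $\gamma\in(0,\frac12]$.
\end{itemize}

\begin{lemma}\label{kernels}
\begin{itemize}
\item[(i)] The gamma baseline with shape $q$ satisfies (A1)--(A3), and (B) with $\gamma=\min\{\frac12,\frac1{q+1}\}$.
\item[(ii)] The function $b$ is convex, $\frac12\le-b'/b\le1$, and $1-x/2\le b(x)\le e^{-x/2}$. The shape model satisfies (B) with $\gamma=\frac13$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Conditions (A2) and (A3) are clear. The function $1/w(x)=\int_0^1qv^{q-1}e^{x(1-v)}dv$ is the moment generating function of a variable in $[0,1]$ with mean $1/(q+1)$. Its logarithmic derivative on $\mathbb R_{++}$ therefore lies in $[1/(q+1),1]$.

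(ii) For $q=1$ the function $w$ of part (i) is $b$. This gives the bounds on $-b'/b$ and the upper bound on $b$. Next, $-b''/b'=N/Q$, where
\[
N=(x-2)e^{2x}+(x+2)e^x,\qquad Q=(e^x-1)\big((x-1)e^x+1\big)>0.
\]
We have $Q-N=2e^x(\sinh x-x)\ge0$ and
\[
3N-Q=\sum_{m\ge4}\big((m-5)2^m+4m+4\big)\frac{x^m}{m!}\ge0.
\]
This proves (B) and convexity. Finally, $1-x/2$ is the tangent of $b$ at $0$.
\end{proof}

We now define the quantity studied in this paper.

\begin{definition}
A \emph{$k$-chain} from $\bx$ to $\by$ is a finite sequence $\bx=\bx^0\dom\bx^1\dom\dots\dom\bx^r=\by$ in $\mathbb R_{++}^n$ whose consecutive terms differ in at most $k$ coordinates. The \emph{loss} $\rho_{n,k}$ is the infimum of all $c>0$ such that, whenever $\bx\dom\by$ in $\mathbb R_{++}^n$, there is a $k$-chain from $\bx$ to $c\by$.
\end{definition}

Taking $\bx=\by$ shows that $\rho_{n,k}\ge1$. Raising one coordinate and exchanging two coordinates are always allowed as steps. Call an $f$-majorization order, read in either direction, \emph{valid} if it implies $\dom$ on $\mathbb R_{++}^n$.

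\begin{lemma}\label{two}
\begin{itemize}
\item[(i)] There is a $2$-chain from $\bx$ to $\by$ if and only if $f_\nu(\bx)\wsup f_\nu(\by)$.
\item[(ii)] Suppose that $\by$ is reached from $\bx$ by finitely many applications of valid $f$-majorization orders. The functions $f$ may differ, but each is continuous on $\mathbb R_{++}$. Then $f_\nu(\bx)\wsup f_\nu(\by)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two classical facts \cite[2.B.1 and 5.A.9]{moa}. Majorization is realized by finitely many T-transforms, each of which averages or exchanges two coordinates. Weak majorization is realized by a majorization followed by monotone changes of single coordinates.

(i) The function $z\mapsto K(tf_\nu^{-1}(z))$ is decreasing and convex, so these facts prove sufficiency. Conversely, let $(x_1,x_2)\dom(y_1,y_2)$. Letting $t\to0$ in \eqref{dom} gives $f_\nu(x_1)+f_\nu(x_2)\le f_\nu(y_1)+f_\nu(y_2)$. Together with \eqref{min}, this is the claim for $n=2$. The general case follows because $\wsup$ is transitive and is preserved by adjoining common coordinates.

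(ii) The range of a continuous $f$ is an interval, so it contains the coordinates of all the intermediate vectors in the two classical facts. Choose preimages for the coordinates that change, and at the end adjust the preimages one at a time if $f$ is not injective. This splits each application of the order into applications that change at most two coordinates. By validity these form a $2$-chain.
\end{proof}

Thus $f_\nu$ is the best continuous $f$, and $\rho_{n,2}$ is the loss of the whole method. It is the supremum, over $\bx\dom\by$ and $1\le j\le n$, of
\begin{equation}\label{ratio}
\Big(\prod_{i\le j}\frac{x_{(i)}}{y_{(i)}}\Big)^{1/j}\quad\text{if }\nu=0,
\qquad
\frac{\sum_{i\le j}x_{(i)}}{\sum_{i\le j}y_{(i)}}\quad\text{if }\nu=1.
\end{equation}

As printed, Theorem 3.6 of \cite{btdb} appears to allow functions that do better than $\log$. Its proof, however, uses its hypothesis for every rescaling of $G$. The next example shows that this stronger hypothesis is needed.

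\begin{example}
Let $G(x)=1-e^{-x}$ and $f=\log G$. Then $(f^{-1})'(y)\,\tilde r(f^{-1}(y))=1$ is decreasing, as that theorem requires. For $\bl=(\log\frac32,\log4)$ and $\bl^*=(\log2,\log2)$, the vector $f(\bl)=(\log\frac13,\log\frac34)$ majorizes $f(\bl^*)=(\log\frac12,\log\frac12)$. But $\lambda_1\lambda_2>0.56>\lambda_1^*\lambda_2^*$, so $X_{2:2}\ge_{\rm st}X^*_{2:2}$ fails near $0$.
\end{example}

\section{Bounds on the loss for extreme order statistics}

We first determine the loss of $f$-majorization in each model, and then turn to steps that change more than two components.

\subsection{Largest order statistics in the scale model}

Put $H(x)=G(x/\theta)^{1/a}$. This baseline defines the same relation as $G$, and in this subsection $K=-\log H$ and $w$ refer to $H$. By (A1) and (A2), $\log H(e^z)$ is concave in $z$, and $H(x)/x$ is decreasing with limit $1$ at $0$.

\begin{theorem}\label{scale}
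In the scale model under (A1)--(A3), for every $n$,
\[
\rho_{n,2}=\max_{1\le j\le n}M_{n,j}^{1/j},\qquad\text{where}\quad
M_{n,j}=\inf_{s>0}\frac{s^{j-1}}{H(s)^{n-1}}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\bx\dom\by$, both in increasing order. Fix $j$ and scale so that $y_1\cdots y_j=1$. Put $L=x_j$ and $\delta=x_1\cdots x_j/L^{j-1}$. By \eqref{min}, $\delta\le x_1\le y_1\le1$. The vector $\log(\delta,L^{[j-1]})$ majorizes $\log(x_1,\dots,x_j)$. By concavity, and since $x_i\ge L$ for $i>j$,
\[
H(\delta t)H(Lt)^{n-1}\le\prod_{i=1}^nH(x_it)\le\prod_{i=1}^nH(y_it)\le H(t)^j.
\]
Now $H(\delta t)\ge\delta H(t)$ and $H(t)\le t$, so $\delta H(Lt)^{n-1}\le t^{j-1}$. Taking $t=s/L$ gives $x_1\cdots x_j=\delta L^{j-1}\le M_{n,j}$. The bound follows from \eqref{ratio}.

\emph{Lower bound.} Since $M_{n,1}=M_{n,n}=1$, we may assume $2\le j\le n-1$. Fix $\varepsilon\in(0,1)$ and consider
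\[
\bx=(\delta,L^{[n-1]}),\qquad\by=(1^{[j]},R^{[n-j]}),\qquad
\delta=(1-\varepsilon)^{j+1}M_{n,j}L^{1-j}.
\]
By \eqref{ratio}, it suffices to find $L,R\ge1$ with $\delta\le1$ and
\begin{equation}\label{want}
H(\delta t)H(Lt)^{n-1}\le H(t)^jH(Rt)^{n-j}\quad\text{for all }t>0.
\end{equation}

Choose $t_0$ with $H(t)\ge(1-\varepsilon)t$ on $(0,t_0]$. By \eqref{rapid}, choose $t_1>t_0$ with $H(t/2)\le H(t)^n$ for $t\ge t_1$. Fix $L$ so large that $\delta\le\frac12$ and $H(\delta t_1)\le H(t_0)^n$. Then $H(\delta t)\le H(t)^n$ for all $t\ge t_0$. This gives \eqref{want} for $t\ge t_0$ and every $R\ge1$.

For $t\le t_0$ put $J(t)=H(\delta t)H(Lt)^{n-1}/H(t)^j$. The definition of $M_{n,j}$ gives
\[
J(t)\le\frac{\delta t\,(Lt)^{j-1}}{M_{n,j}(1-\varepsilon)^jt^j}=1-\varepsilon.
\]
Also $J(t)\le Ct^{n-j}$, with $C=\delta L^{n-1}(1-\varepsilon)^{-j}$. Choose $u_0$ with $H(u_0)^{n-j}\ge1-\varepsilon$. If $Rt\ge u_0$, the first bound on $J$ gives \eqref{want}. If $Rt\le u_0$, then $H(Rt)\ge RtH(u_0)/u_0$, and the second bound gives \eqref{want} once $R$ is large enough.
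\end{proof}

For three exponential components the formula gives $\rho_{3,2}=\min_{s>0}\sqrt s/(1-e^{-s})\approx1.567$. The nearly extremal vectors each take two values. They differ from the exact cases of \cite{mas} in that their multiplicities do not match.

Recall that the generalized gamma distribution $GG(p,q)$ has density proportional to $x^{q-1}e^{-x^p}$. Its $p$th power is gamma with shape $q/p$, so it satisfies (A1)--(A3).

\begin{corollary}\label{asym}
Under (A1)--(A3), let $s_n$ solve $sH(s)^{n-1}=1$. Then $\rho_{n,2}\le s_n$, $s_n\to\infty$ and $\rho_{n,2}/s_n\to1$. For $GG(p,q)$,
\[
\rho_{n,2}=(1+o(1))\,\Gamma(1+q/p)^{-1/q}(\log n)^{1/p}.
\]
For exponential components, or generalized exponential components with a common shape,
\[
\rho_{n,2}=\log n-\log\log\log n+o(1).
\]
\end{corollary}

\begin{proof}
The equation for $s_n$ is $(n-1)K(s_n)=\log s_n$, so $s_n\to\infty$. Taking $s=s_n$ gives $M_{n,j}\le s_n^j$ for every $j$.

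Suppose that $s\le s_n$ and that $(n-1)w(s)$ is an integer $j-1$. The expression $(j-1)\log u+(n-1)K(u)$ is convex in $\log u$ and stationary at $u=s$. Hence
\[
\log M_{n,j}=(j-1)\log s+(n-1)K(s)\ge j\log s,
\]
and $\rho_{n,2}\ge s$. By continuity of $w$, it follows that
\begin{equation}\label{integer}
(n-1)\big(w(u)-w(s_n)\big)\ge1\ \Longrightarrow\ \rho_{n,2}\ge u.
\end{equation}
Fix $c>1$. Monotonicity of $w$ and \eqref{rapid} give, for large $n$,
\[
\big(w(s_n/c^2)-w(s_n)\big)\log c\ge K(s_n/c^2)-2K(s_n/c)\ge K(s_n)=\frac{\log s_n}{n-1}.
\]
So $\rho_{n,2}\ge s_n/c^2$ for large $n$, which proves $\rho_{n,2}/s_n\to1$.

For $GG(p,q)$ we have $\theta=\Gamma(1+q/p)^{-1/q}$ and $-\log K(s)=(1+o(1))(s/\theta)^p$. This gives the first formula.

For the exponential baseline, $w=b$ and $b(s)\ge sK(s)$. Lemma \ref{kernels} then gives, for $0<d<s_n$,
\[
(n-1)\big(b(s_n-d)-b(s_n)\big)\ge\tfrac d2(n-1)b(s_n)\ge\tfrac d2s_n\log s_n.
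\]
By \eqref{integer}, $\rho_{n,2}=s_n-o(1)$. Since $K(s)=(1+o(1))e^{-s}$, we have $s_n=\log n-\log\log s_n+o(1)$, and the second formula follows.
\end{proof}

\subsection{Smallest order statistics in the exponentiated scale model}

Theorem 3.7 of \cite{btdb} states that $\ba\wsup\ba^*$ implies $X_{1:n}\le_{\rm hr}X^*_{1:n}$. By Lemma \ref{two}, no continuous $f$ improves it. The next theorem gives its distance from the hazard rate order.

\begin{theorem}\label{shape}
In the shape model, $\rho_{n,2}=\frac12\log n+\log\log n+\frac12+o(1)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\bx\dom\by$, both in increasing order. Fix $j$, and put $U=\sum_{i\le j}x_i$, $V=\sum_{i\le j}y_i$ and $t=s/x_j$, where $nb(s)<1$. For $i\le j$, convexity gives $b(tx_i)\le1-(1-b(s))x_i/x_j$. For $i>j$ we have $b(tx_i)\le b(s)$. Since $U/x_j\ge1$,
\[
j-\frac{sV}{2x_j}\le\sum_{i=1}^nb(ty_i)\le\sum_{i=1}^nb(tx_i)\le j-(1-nb(s))\frac U{x_j}.
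\]
Thus $U/V\le s/(2-2nb(s))$. For $s=\log n+2\log\log n$ we have $nb(s)=(1+o(1))/s$, so this bound is $(s+1)/2+o(1)$.

\emph{Lower bound.} Let $n$ be large, $j=\lceil\sqrt n\,\rceil$ and $m=n-j+1$. Choose $s$ with
\[
m\big(b(s)-sb'(s)\big)=\frac{ms^2e^s}{(e^s-1)^2}=1.
\]
Then $s=\log n+2\log\log n+o(1)$. The tangent of $mb$ at $s$ gives $mb(z)\ge1-z/S$ for all $z\ge0$, where $S=s-b(s)/b'(s)\in[s+1,s+2]$. Put
\[
L=(j-2)S/2,\qquad P(t)=j-1+mb(Lt)-jb(t).
\]
We claim that $P>0$ on $[0,\infty)$. We have $P(0)=m-1$ and $1-b(t)\ge1-e^{-t/2}\ge t/(2+t)$. For $0<t\le2/(j-2)$ it follows that
\[
P(t)\ge\frac{jt}{2+t}-\frac{(j-2)t}2>0.
\]
For larger $t$ we have $j(1-b(t))\ge j/(j-1)>1$, which proves the claim.

Now take $\bx=(\varepsilon^{[j-1]},L^{[m]})$ and $\by=(1^{[j]},R^{[m-1]})$, with $\varepsilon\le\frac12$ and $R\ge1$. Choose $t_1$ with $b(t/2)\ge nb(t)$ for $t\ge t_1$. For these $t$ we have $\sum b(tx_i)\ge\sum b(ty_i)$. On $[0,t_1]$ it suffices to show that
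\[
P_\varepsilon(t):=P(t)-(j-1)\varepsilon t/2\ge(m-1)b(Rt).
\]
Fix $\varepsilon>0$ so small that $P_\varepsilon>0$ on $[0,t_1]$, and take $R\ge2\max_{[0,t_1]}|P_\varepsilon'/P_\varepsilon|$. Then $P_\varepsilon(t)\ge(m-1)e^{-Rt/2}\ge(m-1)b(Rt)$ there. Hence $\bx\dom\by$, and \eqref{ratio} gives $\rho_{n,2}\ge L/j\ge(s+1)/2-o(1)$.
\end{proof}

\subsection{Comparisons of three components at a time}

The losses just found are unbounded in $n$. We now show that one more component per step makes them bounded.

\begin{theorem}\label{three}
If (B) holds, then $\rho_{n,3}\le512/\gamma^2$ for every $n$.
\end{theorem}

The proof needs two lemmas. In this subsection $f=f_\nu$, and moving a coordinate \emph{by $\eta$} means changing its $f$-value by $\eta$. The first lemma gives the only three-component step that we use.

\begin{lemma}\label{move}
Assume (B). Let $Y,Z,\tau,\eta>0$ and $\kappa\ge e^{-\gamma Y\tau/2}$. Suppose that $\by$ is obtained from $\bx$ by lowering one coordinate by $\eta$ within $[Y,\infty)$, raising a second by $\kappa\eta$ within $(0,Y/2]$, and raising a third by $e^{Z\tau}\eta$ within $(0,Z]$. Then $\bx\dom\by$. If $\kappa=1$, the third coordinate is not needed.
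\end{lemma}

\begin{proof}
The first coordinate contributes at least $-\eta w(tY)$ to \eqref{dom}, and the other two contribute nonnegative amounts. If $t\ge\tau$, or if $\kappa=1$, the second contributes at least
\[
\kappa\eta w(tY/2)\ge\kappa\eta e^{\gamma tY/2}w(tY)\ge\eta w(tY).
\]
If $t\le\tau$, the third contributes at least $e^{Z\tau}\eta w(tZ)\ge\eta\ge\eta w(tY)$.
\end{proof}

The second lemma replaces $w$ by a simpler function, at the price of a fixed dilation.

\begin{lemma}\label{flat}
Assume (B). Let $h(u)=\min\{1,e^{1-u}\}$ and $\widetilde K(x)=\int_x^\infty h\,df$. There is $d>0$ such that $K(x/\gamma)\le d\widetilde K(x)\le K(x/4)$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $\nu=1$. Integrating (B) gives $\gamma K\le-K'\le K$, so $e^{-x}\le K(x)/K(0)\le e^{-\gamma x}$. The function $\widetilde K/2$ equals $1-x/2$ on $[0,1]$ and $e^{1-x}/2$ afterwards, so it lies between $e^{-x}$ and $e^{-x/2}$. Take $d=K(0)/2$.

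Let $\nu=0$ and $E_1(x)=\int_x^\infty e^{-u}du/u$. By (B), $K(x/\gamma)\le E_1(x)\le K(x)$. Clearly $E_1\le\widetilde K$. The difference $E_1(x/4)-\widetilde K(x)$ increases on $(0,\frac43)$ and then decreases to $0$. Its limit at $0$ is $\log4-\gamma_E-eE_1(1)$, where $\gamma_E<0.58$ is Euler's constant and $eE_1(1)<0.6$. This limit is positive, so $\widetilde K(x)\le E_1(x/4)$. Take $d=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
\emph{Step 1: rounding.} Let $\bl\dom\bmu$, both in increasing order. A power of two will mean an element of $2^{\mathbb Z}$. Round $\lambda_i$ down to a power of two $x_i$, and round $4\mu_i/\gamma$ up to a power of two $y_i$. By Lemma \ref{flat},
\begin{equation}\label{flatdom}
\sum_i\widetilde K(tx_i)\ge\sum_i\widetilde K(ty_i)\quad\text{for all }t>0.
\end{equation}
Let $A$ be the least power of two with $A\ge\max\{32,8/\gamma\}$, so that $A\le16/\gamma$. We shall build a $3$-chain from $\bx$ to $2A\by$. This suffices, because chains can be scaled, $\bl\le2\bx$, and $4A\by\le512\bmu/\gamma^2$.

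Put $D(u)=\#\{i:x_i\le u\}-\#\{i:y_i\le u\}$. Since both vectors are increasing, no point lies in both an interval $[x_i,y_i)$ and an interval $[y_j,x_j)$. The positive and negative parts of $D$ are therefore
\[
D^+(u)=\#\{i:x_i\le u<y_i\},\qquad D^-(u)=\#\{j:y_j\le u<x_j\}.
\]
Throughout, $v$ denotes a power of two. Define
\[
F_v(t)=-\int_v^\infty D(u)h(tu)\,df(u),\qquad B(v)=\sup_{t>0}F_v(t),
\]
\[
\ell_v=f(v)-f(v/2),\qquad m_v=\#\{j:4y_j\le v\le x_j/A\}.
\]
Since $F_v(t)\to0$ as $t\to\infty$, we have $B(v)\ge0$. By \eqref{flatdom}, $B(v)=0$ for small $v$.

If $m_v\ge1$, then $D\le-m_v$ on $[v/4,Av)$. In that case $F_v$ is positive for large $t$. It is also continuous, and constant near $0$, so it attains its supremum at some $t_v>0$. Put $\kappa_v=h(vt_v)$. If $m_v=0$, put $\kappa_v=0$.

\emph{Step 2: two estimates.} The first is that, for every power of two $V$,
\begin{equation}\label{left}
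\sum_{v\le V}m_v\kappa_v\ell_v\le\int_0^VD^+\,df.
\end{equation}
Indeed, $F_{v/2}(t)=F_v(t)-\int_{v/2}^vD(u)h(tu)\,df(u)$. Take the supremum over $t$ if $m_v=0$, and take $t=t_v$ if $m_v\ge1$. In both cases
\[
B(v)-B(v/2)\le\int_{v/2}^vD^+\,df-m_v\kappa_v\ell_v.
\]
Summing over $v\le V$ and using $B(V)\ge0$ proves \eqref{left}.

The second estimate concerns $I_v=\{i:Av\le x_i<y_i\}$. If $m_v\ge1$ and $vt_v>1$, then
\begin{equation}\label{right}
m_v\le\sum_{i\in I_v}e^{-3x_it_v/4}.
\end{equation}
To see this, note that $F_v$ is differentiable for $t>1/v$, and that $F_v'(t_v)=0$ reads
\[
\int_v^\infty D(u)u^\nu e^{-t_vu}\,du=0.
\]
Only indices in $I_v$ contribute to $D^+$ on $[v,\infty)$. With $z_i=x_it_v$, it follows that
\[
\tfrac12m_ve^{-vt_v}\le m_v\int_{vt_v}^{2vt_v}z^\nu e^{-z}dz
\le\sum_{i\in I_v}\int_{z_i}^\infty z^\nu e^{-z}dz
\le\sum_{i\in I_v}(1+z_i)e^{-z_i}.
\]
Here $z_i\ge32vt_v>32$, and $2(1+z)e^{-31z/32}\le e^{-3z/4}$ for $z\ge32$. This proves \eqref{right}. We can therefore choose positive weights $\pi_{v,i}$, $i\in I_v$, with sum $1$ and with $m_v\pi_{v,i}\le e^{-3x_it_v/4}$.

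\emph{Step 3: the chain.} Call $j$ a \emph{target} if $x_j>2Ay_j$. Treat the targets in increasing order of $j$. For $v=x_j/A,\ x_j/(2A),\dots,4y_j$ in turn, lower coordinate $j$ from $Av$ to $Av/2$. This passage has length $A^\nu\ell_v$, and exactly $m_v$ targets make it. We carry it out by Lemma \ref{move}, with
\[
Y=Av/2,\qquad\tau=t_v/2,\qquad\kappa=\kappa_v.
\]
The condition on $\kappa$ holds because $\gamma Y\tau/2\ge vt_v$ and $h(z)\ge e^{-z}$. It remains to supply the third and second coordinates in that lemma.

If $vt_v\le1$, then $\kappa_v=1$ and no third coordinate is needed. Otherwise, divide the passage in the proportions $\pi_{v,i}$. On the $i$th part use $i\in I_v$ as the third coordinate, with $Z=5x_i/4$. Over the whole construction, this role raises coordinate $i$ by at most
\begin{align*}
\sum_vm_v\pi_{v,i}\,e^{5x_it_v/8}A^\nu\ell_v
&\le\big(f(x_i)-f(x_i/2)\big)\sum_{v\le x_i/A}e^{-x_i/(8v)}\\
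&\le\tfrac14\big(f(x_i)-f(x_i/2)\big)\le f(5x_i/4)-f(x_i).
\end{align*}
The first sum is over the $v$ for which $i$ is used. We used $t_v>1/v$, $Av\le x_i$ and $\sum_{r\ge0}e^{-4\cdot2^r}<\frac14$.

An index $i\in I_v$ has $y_i>Av>y_j$, so $i>j$. Second coordinates will always have index smaller than the current target. Hence each coordinate finishes its service as a third coordinate before it serves as a second one. During that service it stays in $(0,5x_i/4]$, as Lemma \ref{move} requires.

For the role of second coordinate, give each $i$ with $x_i<y_i$ the allowance $A^\nu(f(y_i)-f(x_i))=f(Ay_i)-f(Ax_i)$. While treating $j$, use any such $i<j$ with allowance left, and subdivide the step when an allowance runs out. Coordinate $i$ enters this role at a value at most $Ax_i$. It therefore never exceeds
\[
Ay_i\le Ay_j\le Av/4=Y/2.
\]
By \eqref{left}, the total amount needed for all targets up to and including $j$ is at most
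\[
A^\nu\sum_{v\le x_j}m_v\kappa_v\ell_v\le A^\nu\int_0^{x_j}D^+\,df
\le\sum_{i<j,\ x_i<y_i}A^\nu\big(f(y_i)-f(x_i)\big).
\]
So the allowances suffice.

The construction has finitely many steps. At its end each target $j$ is at $2Ay_j$, and every other coordinate $i$ is at most $2Ay_i$. Raising coordinates one at a time completes the chain.
\end{proof}

Lemma \ref{kernels} and the substitution $\lambda_i\mapsto\lambda_i^p$ give the following bounds.

\begin{corollary}
For every $n$, $\rho_{n,3}\le2048$ in the exponential scale model and $\rho_{n,3}\le4608$ in the shape model. In the $GG(p,q)$ scale model, $\rho_{n,3}\le\big(512\max\{2,1+q/p\}^2\big)^{1/p}$.
\end{corollary}

\subsection{No fixed number of components is exact}

Finally, we show that the constant in Theorem \ref{three} cannot be replaced by $1$, even if three is replaced by a larger number. We use the following inequality of Borwein and Erd\'elyi \cite{be}. If $\phi(t)=a_0+\sum_{i=1}^Na_ie^{\beta_it}$ has real coefficients and exponents, and $t_0$ is interior to a compact interval $I$, then
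\begin{equation}\label{nik}
|\phi(t_0)|\le\frac{C(N+1)}{\operatorname{dist}(t_0,\partial I)}\int_I|\phi|,
\end{equation}
where $C$ is an absolute constant.

\begin{theorem}\label{notone}
In the exponential scale model, for every $k$ there is $n_0$ such that $\rho_{n,k}>1$ for all $n\ge n_0$.
\end{theorem}

\begin{proof}
Let $I=[\frac12,1]$, $t_0=\log2$ and $\Delta(t)=\sum_i\big(K(tx_i)-K(ty_i)\big)$. We first find a constant $C_k$ such that
\begin{equation}\label{peak}
\Delta(t_0)\le C_k\int_I\Delta
\end{equation}
whenever there is a $k$-chain from $\bx$ to $\by$. Both sides are additive along a chain, so it suffices to consider one step.

For one step, $\Delta=\log(Q/P)\ge0$, where $P$ and $Q$ are products of at most $k$ factors $1-e^{-\lambda t}$. Each of $P$ and $Q$ increases by a factor of at most $2^k$ on $I$, so $|\Delta-\Delta(t_0)|\le k$ there. If $\Delta(t_0)\ge2k$, this gives $\Delta(t_0)\le4\int_I\Delta$. Otherwise $\Delta\le3k$ on $I$. Apply \eqref{nik} to $Q-P$, which has fewer than $2^{k+1}$ terms. With $C_k'$ depending only on $k$, we obtain
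\[
\Delta(t_0)\le\frac{(Q-P)(t_0)}{P(t_0)}\le C_k'2^k\int_I(e^\Delta-1)\le C_k'2^ke^{3k}\int_I\Delta.
\]
This proves \eqref{peak}.

Now let $\bx$ contain $\binom mr$ copies of $m+r$ for each even $r\in\{0,\dots,m\}$, and define $\by$ in the same way with odd $r$. Both vectors have length $2^{m-1}$. Since $K(x)=\sum_{d\ge1}e^{-dx}/d$,
\[
4^m\Delta(t)=\sum_{d\ge1}\frac1d\big(4e^{-dt}(1-e^{-dt})\big)^m\ge0.
\]
Hence $\bx\dom\by$ and $4^m\Delta(t_0)\ge1$. On the other hand, $4^m\int_I\Delta\to0$ as $m\to\infty$, by dominated convergence. Fix $m$ for which \eqref{peak} fails. For $n\ge2^{m-1}$, adjoin common coordinates to reach length $n$. By continuity, \eqref{peak} still fails for $\bx$ and $c\by$ for some $c>1$. Thus $\rho_{n,k}\ge c$.
\end{proof}

\section{Conclusions}

In the two models studied here, no continuous $f$ improves on the $p$-larger order for scales or on weak supermajorization for shapes. The remaining gap to the stochastic order is unbounded, and Theorems \ref{scale} and \ref{shape} give its size. Under (B), steps with three components reduce it to a constant.

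We have not optimized that constant, so Theorem \ref{three} improves on $\rho_{n,2}$ only for very large $n$. The exact value of $\sup_n\rho_{n,k}$ for $k\ge3$ remains open. Scale models with polynomial tails violate (A3) and are not covered.

\end{document}
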